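\documentclass{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cset}{\mathcal{C}}
\newcommand{\Ncov}{\mathcal{N}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\title{A short proof of the consistency of the\\ discrete modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete modulus of continuity measures the regularity of labeled data by
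distances alone. D\"olz and Multerer bounded its deviation from the modulus of
continuity of the underlying function and proved its consistency for
deterministic and empirical data sites in a compact metric space. We give a
short, self-contained proof of this result in full generality. One extremal
pair of points yields a deterministic envelope for the error, and this envelope
tends to zero outside a countable set. Consistency in $L^p$, consistency of the
associated seminorms and all the probabilistic statements follow in a few lines
each. The proof also improves the constants, weakens the hypotheses for the
seminorms and gives a pointwise probability bound without covering numbers.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
A labeled data set records the values of a function at finitely many sites. How
well it can be compressed or interpolated depends on how fast the values change
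from site to site. D\"olz and Multerer \cite{DM} measure this by the
\emph{discrete modulus of continuity} $\omega_N(t)$, the largest distance
between two values whose sites are at most $t$ apart.

Their consistency theorem justifies this choice. Suppose that the data come
from a continuous function on a compact metric space, with modulus of
continuity $\omega$. If the balls of radius $r/2$ around the sites cover the
space, then \cite[Theorem 3.6]{DM} states that
\begin{equation}\label{eq:DM}
0\leq\omega(t)-\omega_N(t)\leq\omega(t)-\omega(t-r)+2\omega(r),
\qquad 0<r\leq t.
\end{equation}
As the sites become dense, $\omega_N$ tends to $\omega$ in $L^p$ for
$p<\infty$, and uniformly if $\omega$ is continuous. For independent random
sites, the convergence holds almost surely, in all moments and in probability,
with an exponential bound. Under continuity assumptions, the associated
H\"older-type seminorms converge as well.

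No statement in \cite{DM} is labeled as the main theorem. We take it to be
\eqref{eq:DM} together with all these conclusions, which occupy Sections~3
and~4 of that article. Its algorithms, its interpolation estimates and its
multilevel Monte Carlo method are not considered here.

\subsection{Literature review}
The recovery of moduli of smoothness from point values was studied by Ditzian
\cite{Dit} in one variable and by Ditzian and Prymak \cite{DP} on dyadic meshes
of the cube. For general compact metric spaces, the only proof of the
consistency theorem known to us is the one in \cite{DM}. The subsequent article
of D\"olz, Multerer and Palma \cite{DMP} specializes \eqref{eq:DM} to convex
domains and adds a rate for the seminorms. Its proofs invoke Lemma~3.4,
Theorem~3.6 and Corollary~3.10 of \cite{DM}.

The individual tools used below are known. Moving a pair of points to nearby
sites and applying the triangle inequality is the idea behind \eqref{eq:DM} in
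\cite{DM}, and we keep it. The resulting estimate compares two monotone
functions up to a horizontal and a vertical shift, like the L\'evy distance
between distribution functions. From that theory we borrow the device of
working at continuity points, see \cite{GK}. That a random sample only needs to
come close to a maximizer is familiar from random search, see, for example,
\cite{MV}, where Lipschitz constants are also estimated from random samples.
The union bound for random coverings is standard, see \cite{RS} and
\cite[Lemma 4.2]{DM}.

\subsection{The approach taken}
The proof in \cite{DM} passes through the modes of convergence one at a time.
To avoid this, we ask three questions.
\begin{enumerate}[label=(Q\arabic*)]
\item Which data sites matter for the error at a given $t$?
\item At which $t$ does convergence have to be checked?
\item Where does randomness enter?
\end{enumerate}
Two sites suffice, one near each point of an extremal pair. They bound the
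error by a function $E_r$ that is defined on all of $[0,\infty)$ and does not
depend on the sites. Convergence only has to be checked at the continuity
points of $\omega$. These have full measure, which settles $L^p$, and they are
dense, which settles the seminorms. Randomness enters only through the fill
distance, which decreases to zero almost surely.

\subsection{Contributions}
Compared with \cite{DM}, the simplifications are the following.
\begin{enumerate}[label=(C\arabic*)]
\item The estimate \eqref{eq:DM} comes from a single pair of points. We need
neither a constrained minimization problem for every pair nor an estimate for
the difference of a supremum and a maximum. This answers (Q1).
\item Deterministic consistency comes from one pointwise limit. This removes
the lemma on nets in the set of distances, the continuity of translations in
$L^p$, the separate limit argument at the origin, and the proof by
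contradiction with two successive approximations for the seminorms. This
answers (Q2).
\item The seven empirical consistency statements of \cite{DM} come from one
application of the deterministic result. No estimate is repeated, and neither
uniform integrability nor the extraction of subsequences is needed. This
answers (Q3).
\end{enumerate}
No result of \cite{DM} or \cite{DMP} is used. The only limit theorem of measure
theory in the proof is bounded convergence.

\subsection{Outline}
Section~\ref{sec:moduli} fixes the notation. Sections~\ref{sec:det}
and~\ref{sec:emp} contain the proof for deterministic and for empirical data
sites, with remarks that match each result to its counterpart in \cite{DM}.
Section~\ref{sec:examples} collects by-products which the proof does not
require, and Section~\ref{sec:conclusion} concludes.

\section{Moduli of continuity}\label{sec:moduli}
Throughout, $(\X,d_\X)$ is a nonempty compact metric space of diameter $T$,
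$(\Y,d_\Y)$ is a metric space, and $f\colon\X\to\Y$ is continuous. The function
$\delta(x,x')\coloneqq d_\Y\big(f(x),f(x')\big)$ is continuous and satisfies
the triangle inequality. Balls $B_s(x)$ are closed. For data sites
$X_N=\{x_1,\ldots,x_N\}\subset\X$, we write $d_{i,j}\coloneqq d_\X(x_i,x_j)$
and denote the \emph{fill distance} by
\[
h_{X_N}\coloneqq\sup_{x\in\X}\min_{i}d_\X(x,x_i).
\]
The set $X_N$ is an \emph{$s$-net} if $h_{X_N}\leq s$, that is, if it meets
every ball of radius $s$. For $s>0$, the \emph{covering number}
$\Ncov(\X,s)<\infty$ is the least size of an $s$-net.

\begin{definition}
For $t\geq0$, the \emph{modulus of continuity} and the \emph{discrete modulus
of continuity} of $f$ are
\[
\omega(t)\coloneqq\max_{d_\X(x,x')\leq t}\delta(x,x'),
\qquad
\omega_N(t)\coloneqq\max_{d_{i,j}\leq t}\delta(x_i,x_j).
\]
We set $\omega(t)\coloneqq0$ for $t<0$. For $r>0$, the \emph{envelope} is
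\[
E_r(t)\coloneqq\omega(t)-\omega(t-r)+2\omega(r/2)\one_{[r,\infty)}(t),
\qquad t\geq0.
\]
\end{definition}

The first maximum exists by compactness. Clearly, $0\leq\omega_N\leq\omega$,
and $\omega$ is non-decreasing and constant on $[T,\infty)$. As $f$ is
uniformly continuous, $\omega(r)\to0$ for $r\to0$. At positive arguments,
$\omega$ may jump. By monotonicity, however, the set
\[
\Cset\coloneqq\{t\geq0:\omega\text{ is continuous at }t\}
\]
omits at most countably many points of $[0,\infty)$.

\begin{definition}\label{def:measure}
An \emph{admissible error measure} $\|g\|$ for bounded Borel functions
$g\colon[0,\infty)\to\Rbb$ is one of the following, where $0\leq a<b<\infty$:
\begin{enumerate}[label=(\alph*)]
\item $|g(t)|$ for a fixed $t\in\Cset$,
\item $\|g\|_{L^p(a,b)}$ for a fixed $p\in[1,\infty)$,
\item $\sup_{t\geq0}|g(t)|$ or $\|g\|_{L^\infty(a,b)}$, provided that $\omega$
is continuous.
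\end{enumerate}
\end{definition}

Finally, a non-decreasing function $\rho\colon(0,\infty)\to[0,\infty]$ induces
the seminorms
\[
|f|_\rho\coloneqq\sup_{t>0}\rho(t)^{-1}\omega(t),
\qquad
|f|_{\rho,N}\coloneqq\max_{d_{i,j}>0}\rho(d_{i,j})^{-1}\omega_N(d_{i,j}),
\]
where $0^{-1}=\infty$ and $\infty^{-1}=\infty\cdot0=\max\emptyset=0$. Both
$\omega_N$ and $|f|_{\rho,N}$ depend only on the values of $f$ at the sites.

\section{Consistency for deterministic data sites}\label{sec:det}
\subsection{Pointwise approximation}
We begin by showing that the envelope bounds the error.

\begin{theorem}[Two balls imply error bound at $t$]\label{thm:pointwise}
For all $r>0$ and $t\geq0$, there are $x,x'\in\X$ such that
\begin{equation}\label{eq:envelope}
0\leq\omega(t)-\omega_N(t)\leq E_r(t)
\end{equation}
for every $X_N$ that meets both $B_{r/2}(x)$ and $B_{r/2}(x')$. In particular,
an $r/2$-net satisfies \eqref{eq:envelope} for all $t\geq0$.
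\end{theorem}

\begin{proof}
For $t<r$, we have $E_r(t)=\omega(t)$ and any two points will do. For
$t\geq r$, let $x,x'$ attain the maximum $\omega(t-r)$. If $x_i\in B_{r/2}(x)$
and $x_j\in B_{r/2}(x')$, then $d_{i,j}\leq t$, and hence
\[
\omega(t-r)\leq\delta(x,x_i)+\delta(x_i,x_j)+\delta(x_j,x')
\leq\omega_N(t)+2\omega(r/2).\qedhere
\]
\end{proof}

Since $\omega(r/2)\leq\omega(r)$, this proves \eqref{eq:DM}.

\subsection{Approximation and consistency on intervals}
Error bounds on intervals are obtained by taking norms.

\begin{corollary}[Error bounds in $L^p$]\label{cor:Lp}
Let $X_N$ be an $r/2$-net, $0<r\leq a<b<\infty$ and $p\in[1,\infty]$. Then
\begin{align*}
\|\omega-\omega_N\|_{L^p(a,b)}
&\leq\|\omega-\omega(\cdot-r)\|_{L^p(a,b)}+2(b-a)^{1/p}\omega(r/2),\\
\|\omega-\omega_N\|_{L^p(0,r)}&\leq r^{1/p}\omega(r).
\end{align*}
\end{corollary}

\begin{proof}
Take norms in \eqref{eq:envelope}, noting that $E_r\leq\omega(r)$ on $(0,r)$.
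\end{proof}

Consistency is now a property of the envelope alone.

\begin{theorem}[Consistency in every admissible error measure]\label{thm:det}
Every admissible error measure satisfies $\|E_r\|\to0$ as $r\to0$.
Consequently, $\|\omega-\omega_{N_k}\|\to0$ for every sequence of sets
$X_{N_k}$ with $h_{X_{N_k}}\to0$.
\end{theorem}

\begin{proof}
Since $\omega(r/2)\to0$, we have $E_r(t)\to0$ for all $t\in\Cset$, which is
case (a). Almost every $t\geq0$ lies in $\Cset$ and $0\leq E_r\leq3\omega(T)$,
so bounded convergence gives case (b). In case (c), $\omega$ is continuous on
$\Rbb$ and constant on either side of $[0,T]$. It is thus uniformly continuous,
and $E_r\to0$ uniformly. Finally, \eqref{eq:envelope} yields
$\limsup_k\|\omega-\omega_{N_k}\|\leq\|E_r\|$ for every $r>0$.
\end{proof}

\begin{remark}
The first bound in Corollary~\ref{cor:Lp} is \cite[Theorem 3.9]{DM} without the
factor $2^{(p-1)/p}$ and with $\omega(r/2)$ in place of $\omega(r)$. Adding the
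two bounds for $a=r$ gives \cite[Corollary 3.10]{DM} with $\alpha=r$.
Theorem~\ref{thm:det} contains \cite[Corollaries 3.5 and 3.11]{DM}.
\end{remark}

\subsection{Consistency of the discrete seminorm}
A lower bound for a supremum can be checked at one $t$ at a time. The
singularity of $\rho^{-1}$ at the origin therefore plays no role.

\begin{theorem}[Consistency of the seminorm]\label{thm:seminorm}
Let $\rho^{-1}\omega$ or $\rho$ be continuous on $(0,\infty)$. If
$h_{X_{N_k}}\to0$, then $|f|_{\rho,N_k}\to|f|_\rho$ in $[0,\infty]$.
\end{theorem}

\begin{proof}
If $\omega_N(t)>0$, a maximizing pair satisfies $0<d_{i,j}\leq t$ and
$\omega_N(d_{i,j})=\omega_N(t)$. As $\rho$ is non-decreasing and
$\omega_N\leq\omega$, it follows that
\[
\rho(t)^{-1}\omega_N(t)\leq|f|_{\rho,N}\leq|f|_\rho\qquad\text{for all }t>0.
\]
Case (a) of Theorem~\ref{thm:det} thus gives
$\rho(s)^{-1}\omega(s)\leq L\coloneqq\liminf_k|f|_{\rho,N_k}$ for all positive
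$s\in\Cset$. Given $t>0$, let $s\downarrow t$ within $\Cset$. If
$\rho^{-1}\omega$ is continuous, we obtain $\rho(t)^{-1}\omega(t)\leq L$. If
$\rho$ is continuous, the same follows from $\omega(t)\leq\omega(s)$. Hence
$|f|_\rho\leq L$.
\end{proof}

\begin{remark}
This contains \cite[Theorem 3.12]{DM}, which assumes that both $\omega$ and
$\rho^{-1}\omega$ are continuous, that $|f|_\rho<\infty$, and that the sets
$X_{N_k}$ are nested.
\end{remark}

\section{Consistency for empirical data sites}\label{sec:emp}
As in \cite{DM}, let $x_1,x_2,\ldots$ be independent samples from a Borel
probability measure $\mu$ on $\X$ that gives positive mass to every nonempty
open set, and let $X_N=\{x_1,\ldots,x_N\}$. We set
\[
\eta(s)\coloneqq\sup_{x\in\X}\big(1-\mu(B_s(x))\big),
\]
so that $X_N$ misses a given ball of radius $s$ with probability at most
$\eta(s)^N$.

The fill distance is a continuous function of the sites. Moreover,
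$\omega_N(t)=\max_{i,j}\delta(x_i,x_j)\one_{\{d_{i,j}\leq t\}}$ is jointly
Borel in $t$ and the sites, and right-continuous in $t$. Hence
$\|\omega-\omega_N\|$ is a random variable in each case of
Definition~\ref{def:measure}; in case (c), it suffices to consider rational
$t$.

\subsection{Random coverings}
The following standard lemma is the only probabilistic input.

\begin{lemma}[The fill distance tends to zero]\label{lem:cover}
For every $s>0$, we have $\eta(s)<1$ and
\[
\Pbb(h_{X_N}>2s)\leq\Ncov(\X,s)\,\eta(s)^N.
\]
Moreover, $h_{X_N}\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix a finite $s/2$-net. Every ball of radius $s$ contains $B_{s/2}(z)$ for one
of its finitely many points $z$, so $\eta(s)<1$. Next, fix an $s$-net of least
size. If $h_{X_N}>2s$, then $X_N$ misses $B_s(z)$ for one of its points $z$,
and the union bound gives the estimate. Finally, $h_{X_N}$ is non-increasing in
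$N$. By the estimate, its limit exceeds $2s$ with probability zero, for every
$s>0$.
\end{proof}

\subsection{Consistency in all modes}
We prove almost sure convergence first, since the other modes follow from it.

\begin{theorem}[Empirical consistency]\label{thm:emp}
Let $\|\cdot\|$ be an admissible error measure.
\begin{enumerate}
\item As $N\to\infty$, we have $\|\omega-\omega_N\|\to0$ almost surely and in
probability, and $\Ebb\big[\|\omega-\omega_N\|^q\big]\to0$ for all
$q\in[1,\infty)$.
\item If $\rho^{-1}\omega$ or $\rho$ is continuous on $(0,\infty)$, then
$|f|_{\rho,N}\to|f|_\rho$ almost surely.
\item For every $\varepsilon>0$, there is $r_0>0$, depending only on
$\varepsilon$, $\omega$ and $\|\cdot\|$, such that for all $r\in(0,r_0]$ and
all $N$,
\begin{equation}\label{eq:prob}
\Pbb\big(\|\omega-\omega_N\|\leq\varepsilon\big)
\geq\Pbb\bigg(\bigcup_{i=1}^NB_{r/2}(x_i)=\X\bigg)
\geq1-\Ncov(\X,r/4)\,\eta(r/4)^N.
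\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cover}, Theorems~\ref{thm:det} and~\ref{thm:seminorm} apply
to almost every sequence of sites. This gives both almost sure limits. Since
$\|\omega-\omega_N\|\leq\|\omega\|<\infty$, bounded convergence gives
convergence of the moments, and hence convergence in probability. For the last
assertion, choose $r_0$ by Theorem~\ref{thm:det} such that
$\|E_r\|\leq\varepsilon$ for $r\leq r_0$. The first inequality in
\eqref{eq:prob} then follows from \eqref{eq:envelope}, and the second is
Lemma~\ref{lem:cover} with $s=r/4$.
\end{proof}

\begin{remark}
Case (a) contains Theorem~4.5 and Corollaries~4.6 and~4.7 of \cite{DM}, and it
requires continuity of $\omega$ only at the point under consideration. Cases
(b) and (c) contain Theorem~4.8 and Corollaries~4.9 and~4.10. The second
assertion contains Theorem~4.11. The right-hand side of \eqref{eq:prob} is the
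quantity $P(r/2,N)$ of \cite{DM}.

We read two details of these statements as they are proved in \cite{DM}. The
radius also depends on $\varepsilon$. Further, the first relation in
\eqref{eq:prob} is printed as an equality in Theorem~4.8, which constant
functions show to be a misprint.
\end{remark}

This completes the proof of the consistency theorem.

\section{Rates and examples}\label{sec:examples}
\subsection{Deterministic data sites}
The translation term in the envelope telescopes under integration. This gives a
rate regardless of the jumps of $\omega$.

\begin{corollary}[Explicit rate in $L^p$]\label{cor:rate}
Let $X_N$ be an $r/2$-net, $r>0$, $b\in(0,\infty)$ and $p\in[1,\infty)$. Then
\[
\|\omega-\omega_N\|_{L^p(0,b)}\leq r^{1/p}\omega(b)+2b^{1/p}\omega(r/2).
\]
\end{corollary}

\begin{proof}
The function $g=\omega-\omega(\cdot-r)$ satisfies $0\leq g\leq\omega(b)$ on
$(0,b)$ and $\int_0^bg=\int_{b-r}^b\omega\leq r\omega(b)$. Hence
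$\int_0^bg^p\leq r\omega(b)^p$, and the claim follows from
\eqref{eq:envelope}.
\end{proof}

\begin{example}[The bounds are attained]
Let $0<r<2/3$ and $0\leq c\leq1/2$. On $\X=\{0,r/2,1-r/2,1\}\subset\Rbb$, let
$f$ take the real values $c,0,1,1-c$ in this order, and consider the $r/2$-net
$X_2=\{0,1\}$. Then $\omega(r/2)=c$, $\omega(1-r)=\omega(1)=1$ and
$\omega_2(1)=1-2c$. The error at $t=1$ is therefore exactly $E_r(1)=2c$. For
$c=0$, the error on $(0,1)$ is $\one_{[1-r,1)}$, so Corollary~\ref{cor:rate}
holds with equality for $b=1$.
\end{example}

\subsection{Empirical data sites}
At a fixed $t$, the sample does not have to cover $\X$.

\begin{corollary}[Probability bound without covering numbers]\label{cor:two}
In the setting of Section~\ref{sec:emp}, we have for all $r>0$ and $t\geq0$
that
\[
\Pbb\big(\omega(t)-\omega_N(t)>E_r(t)\big)\leq2\eta(r/2)^N.
\]
\end{corollary}

\begin{proof}
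On this event, $X_N$ misses one of the two balls from
Theorem~\ref{thm:pointwise}.
\end{proof}

\begin{example}[The square root]
Let $f(x)=\sqrt{x}$ on $[0,1]$ and let $\mu$ be the uniform distribution. Then
$\omega(t)=\min\{\sqrt t,1\}$ for $t\geq0$, so $E_r\leq3\sqrt r$, and
$\eta(s)\leq e^{-s}$. For every $t\geq0$, Corollary~\ref{cor:two} gives
\[
\Ebb\big[(\omega(t)-\omega_N(t))^2\big]
=9\int_0^\infty\Pbb\big(\omega(t)-\omega_N(t)>3\sqrt r\big)\,\mathrm{d}r
\leq18\int_0^\infty e^{-Nr/2}\,\mathrm{d}r=\frac{36}{N}.
\]
Integrating over $t$, we find that the root mean square error in $L^2(0,1)$ is
at most $6N^{-1/2}$. This is the rate observed numerically in
\cite[Section 8.3]{DM}. Inserting the fill distance into the envelope would
lose a logarithmic factor, since its expectation is of order $(\log N)/N$, see
\cite{RS}.
\end{example}

\section{Conclusion}\label{sec:conclusion}
The consistency theorem of D\"olz and Multerer rests on three elementary facts:
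an extremal pair can be moved to nearby sites, a monotone function has at most
countably many jumps, and the fill distance of a random sample decreases to
zero. A single envelope connects them and yields every mode of convergence in
the theorem.

\end{document}
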